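# Diffusion Models Can Disentangle Exactly

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies when a conditional diffusion model separates content from a known style. The existing guarantee, due to Wang et al. (2025), asserts that minimizers of an information-regularized score matching loss leak $O(\delta)$ nats of style at observation noise $\delta$. We show that this assertion fails for Gaussian data, and we prove a stronger one after changing only the regularizer. At every noise level, for data with finite second moment, every minimizer has *zero* leakage and loses *no* information about its input. For an arbitrary encoder class containing the true encoder, the leakage is $O(\delta^4)$ under a Lipschitz score condition, and this order is tight. With $n$ sub-gaussian samples and nonlinear mixing, every empirical minimizer is lossless and leaks $\tilde O(1/n)$ nats. No lossless learner can improve this rate by more than logarithmic factors.

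## 1 Introduction

A voice converter must change who is speaking without changing what is said. An image editor must relight a scene without moving its objects. Both tasks call for a representation in which content and style are separated. Such a separation cannot in general be learned without supervision [2, 3], so practical systems use side information, such as a pretrained speaker encoder [4, 5].

Diffusion models (DMs) [6] are a common decoder in these systems, and Wang et al. [1] began the theory of disentanglement with DMs. Their first main result (Theorem 4.1 in the NeurIPS version) concerns a DM conditioned on a known style encoding and a learned content encoding. It states that score matching with an information bottleneck makes the mutual information between the encodings $O(\delta)$, where $\delta$ is the observation noise. The statement needs small $\delta$, a Lipschitz score, and a bottleneck size computed from the unobserved content.

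We show that noise need not cause any leakage. There are two difficulties. First, the bottleneck of [1] does not control leakage: its global minimizers can be arbitrarily entangled. Second, score matching measures squared error, while disentanglement is defined by mutual information. We address the first by keeping the score matching loss of [1] and replacing its regularizer with a diffusion version of the variational bound of Moyer et al. [7]. We address the second through the exponential-family structure of the Gaussian posterior. Our contributions are as follows.

1. We give a counterexample to Theorem 4.1 of [1]. For the new objective, we prove that minimizers exist and that all of them attain the best possible values of both disentanglement parameters (Theorem 4.1).
2. We bound both parameters by the excess loss of an arbitrary model. For encoder classes that merely contain the true encoder, this gives the tight leakage rate $d\delta^4$ in dimension $d$ (Theorem 4.2).
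3. We prove a finite-sample leakage rate of $\tilde O(1/n)$ for nonlinear mixing, and a lower bound of $\Omega(1/n)$ (Theorem 4.4).

| | Claimed in [1, Theorem 4.1] | Theorem 4.1 below |
|---|---|---|
| Data | sub-gaussian, $\lambda_s$-Lipschitz score | finite second moment |
| Noise level | $\delta<\min\{1/2,d^{-1/2}\}$ | any $\delta\in(0,1)$ |
| Tuning | needs the unknown $I(Z;X)$ | any positive weight and code noise |
| Leakage $\epsilon$ | $O(\lambda_s\sigma_X^2d\delta)$ | $0$ |
| Information gap $\nu$ | $O(\sigma_X^2\delta^2)$ | least possible; $0$ if $t_0\le\frac12\log(1+\delta^2)$ |

Section 2 reviews diffusion models. Section 3 sets up the problem and gives the counterexample. Section 4 states the results, Section 5 discusses earlier work, and Section 6 concludes. All proofs are in the appendices.

## 2 Background: diffusion models

A DM corrupts a sample $X\in\mathbb R^d$ with the Ornstein–Uhlenbeck (OU) process
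$$\mathrm dX_t=-X_t\,\mathrm dt+\sqrt2\,\mathrm dB_t,\qquad X_0=X.$$
Thus $X_t=e^{-t}X+\sigma(t)N_t$, where $\sigma(t)^2=1-e^{-2t}$ and $N_t$ is standard Gaussian. Define
$$\beta(t):=\frac{1}{e^{2t}-1},\qquad w(t):=\frac{e^{-2t}}{\sigma(t)^4}=\frac1{4\sinh^2t}=-\frac{\beta'(t)}2.$$
Any score estimator, or *head*, can be written as $s=(e^{-t}D-X_t)/\sigma(t)^2$ for a denoiser $D$ with the same inputs. Its score matching error is then
$$\left\|s+\frac{N_t}{\sigma(t)}\right\|^2=w(t)\|D-X\|^2.\tag{1}$$

We write $I$ for mutual information (MI) in nats, $h$ for differential entropy, and $(x)_+=\max\{x,0\}$. We set $\operatorname{mmse}(U\mid S):=\mathbb E\|U-\mathbb E[U\mid S]\|^2$. Two classical results are used repeatedly.

**Fact 2.1 (I-MMSE identity [8]).** Let $\mathbb E\|U\|^2<\infty$. Let $U_t$ be an OU process started at $U$ and driven by noise independent of $(U,S)$. Then for $t>0$,
$$I(U;U_t\mid S)=\int_t^\infty w(u)\operatorname{mmse}(U\mid U_u,S)\,\mathrm du\le\tfrac12\beta(t)\,\mathbb E\|U\|^2.$$

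**Fact 2.2 (Rosenblatt transform [9, 10]).** Let $A\in\mathbb R^k$ and $S$ be random vectors, and let $\Xi$ be independent of them and uniform on $[0,1]^k$. There is a Borel function $A'$ of $(A,S,\Xi)$ such that $A'\sim\mathcal N(0,I_k)$, $A'$ is independent of $S$, and $A$ is almost surely a Borel function of $(A',S)$. If $(A,S)$ has a density, $\Xi$ is not needed.

## 3 Content-style disentanglement

We use the model of [1]. The content $Z\in\mathbb R^{d_Z}$ and the style $G\in\mathbb R^{d_G}$ are independent, and
$$X=\sqrt{1-\delta^2}\,\bar X+\delta N,\qquad \bar X=f(Z,G).\tag{2}$$
Here $\delta\in(0,1)$, $N$ is an independent standard Gaussian, and $f:\mathbb R^{d_Z}\times\mathbb R^{d_G}\to\mathbb R^d$ is a Borel bijection. Write $f^{-1}=(z,g)$. The style function $g$ is known, while $f$ and the true content encoder $z$ are not.

Fix $t_0>0$ and put $Y:=X_{t_0}$. The encodings are $\hat Z=z_\phi(Y)\in\mathbb R^{d_Z}$ and $\hat G=g(Y)$. The choice in [1] is $t_0=t_\delta:=-\frac12\log(1-\delta^2)$.

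**Definition 3.1 ($(\epsilon,\nu)$-disentanglement [1]).** For $\epsilon,\nu\ge0$, encodings $(\hat Z,\hat G)$ are $(\epsilon,\nu)$-disentangled if $I(\hat Z;\hat G)\le\epsilon$ and $I(\hat Z,\hat G;X)\ge I(Z,G;X)-\nu$.

We call $I(\hat Z;\hat G)$ the *leakage*. By data processing, any encodings computed from $Y$ require
$$\nu\ge\nu_\star:=I(Z,G;X)-I(Y;X).$$
Encoders of the following kind attain this limit.

**Definition 3.2 (Losslessness).** An encoder $z_\phi$ is lossless if some Borel map $F$ satisfies $F(z_\phi(y),g(y))=y$ for Lebesgue-almost every $y$.

**The bottleneck objective.** For $t_0<t_1<T<\infty$, the conditional score matching loss of [1] is
$$L_c(\theta,\phi):=\frac1{T-t_1}\int_{t_1}^T\mathbb E\left\|s_\theta(X_t,\hat Z,\hat G,t)+\frac{N_t}{\sigma(t)}\right\|^2\mathrm dt.$$
Theorem 4.1 of [1] concerns the minimizers of
$$L_c(\theta,\phi)+\gamma\big(I(\hat Z;X)-\rho\big)_+,\qquad\rho=I(Z;X)+C_1\delta,\quad t_0=t_\delta.\tag{3}$$
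The next example, proved in Appendix A, shows that this objective has to be changed.

> **Example 1.** Let $Z,G$ be independent $\mathcal N(0,1)$ variables and let $f$ be the identity. All assumptions of [1, Theorem 4.1] hold. For every $\delta$, every $\gamma,C_1>0$ and every $\vartheta\in[0,\pi/2)$, the encoder $z_\phi(y)=y_1\cos\vartheta+y_2\sin\vartheta$ with its optimal head is a global minimizer of (3). Its leakage is $-\log\cos\vartheta$, whatever the value of $\delta$.

Mixing style into the content code costs nothing here, because the head can subtract it again. The proof in [1, Appendix B.1] bounds $I(\hat Z;\hat G\mid X)$ for a minimizer using a lemma about the true encoder. In Example 1 this term equals $-\log\cos\vartheta$. Appendix A also shows that, for unit-norm linear encoders, no penalty that ignores $g$ can fix the problem.

We make two standing assumptions.

**Assumption 3.3.** $\mathbb E\|X\|^2=\sigma_X^2d<\infty$.

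**Assumption 3.4.** $f$ maps Lebesgue-null sets to Lebesgue-null sets.

Assumption 3.4 says that $(z(Y),g(Y))$ has a density, which [1] also uses. It holds, for instance, when $d=d_Z+d_G$ and $f$ is locally Lipschitz.

## 4 Theory: exact disentanglement with diffusion models

### 4.1 Content disentanglement at every noise level

**Overview.** We replace the fixed information budget $\rho$ in (3) by one that the code earns by helping to denoise. We then show that every minimizer is lossless and has no leakage. The proof is in Appendix B.

Fix $\kappa>0$ and let $\tilde Z:=\hat Z+\kappa W$, where $W$ is an independent standard Gaussian. Let $r_\phi$ be a prior density on $\mathbb R^{d_Z}$, which we count as part of $\phi$. The *rate* of the code is
$$R(\phi):=\mathbb E\,D_{\rm KL}\big(\mathcal N(z_\phi(Y),\kappa^2I)\,\|\,r_\phi\big).$$
For the default prior $r_\kappa:=\mathcal N(0,(1+\kappa^2)I)$, this is $\mathbb E\|\hat Z\|^2/(2+2\kappa^2)$ plus a constant.

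A second head $s_\psi$ performs score matching with the noisy code. For $t>t_0$, its loss is
$$\ell_t(\psi,\phi):=\mathbb E\big\|s_\psi(X_t,\tilde Z,\hat G,t)-\nabla_x\log p_{t|t_0}(X_t\mid Y)\big\|^2,$$
where $p_{t|t_0}$ is the OU transition density. Let $\ell_t^G$ be the least value of this loss among heads that ignore $\tilde Z$. For an interval $J\subseteq(t_0,\infty)$ and $\gamma>0$, our objective is
$$L^\gamma(\theta,\psi,\phi):=\underbrace{L_c(\theta,\phi)}_{\text{score matching loss}}+\gamma\Big(\underbrace{R(\phi)}_{\text{rate}}-\underbrace{\int_J\big(\ell_t^G-\ell_t(\psi,\phi)\big)\,\mathrm dt}_{\text{earned budget}}\Big).\tag{4}$$
We set $L^\gamma=\infty$ when $R(\phi)=\infty$. Lemma B.2 shows that the bracket is well defined and nonnegative, so no hinge is needed.

The baseline $\ell^G_t$ does not depend on the parameters and only makes the integral converge. For compact $J$ it can be dropped. With the default prior, (4) is then a sum of two score matching losses and a squared norm, with no MI estimator and no adversary.

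**Theorem 4.1.** *Suppose Assumptions 3.3–3.4 hold. Fix any $\delta\in(0,1)$, $0<t_0<t_1<T<\infty$ and $\gamma,\kappa>0$, and let $J=(t_0,\infty)$. Let the encoder and the heads range over all Borel maps, and the prior over any family containing $r_\kappa$. Then $L^\gamma$ has a minimizer, and for every minimizer:*

*(i) $\hat Z=z_\phi(X_{t_0})$ and $\hat G=g(X_{t_0})$ are independent;*

*(ii) $z_\phi$ is lossless.*

*Hence $(\hat Z,\hat G)$ are $(0,(\nu_\star)_+)$-disentangled, which is optimal in both parameters among encodings of $X_{t_0}$. Moreover,*
$$\nu_\star\le-\frac d2\log\Big(\delta^2\beta(t_0)+\frac{\delta^2}{\sigma_X^2}\Big),\tag{5}$$
*with equality when $X\sim\mathcal N(0,\sigma_X^2I)$. In particular, the encodings are $(0,0)$-disentangled whenever $t_0\le\frac12\log(1+\delta^2)$.*

> **Intuition.** The rate charges for all the information in the noisy code. The budget refunds only information that the head could not get from the style. Leaked style is therefore charged but never refunded. The first term forces losslessness. One encoder minimizes both terms at once, so there is no trade-off for $\gamma$ to balance.

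The threshold $\frac12\log(1+\delta^2)$ differs from $t_\delta$ by $O(\delta^4)$. At $t_0=t_\delta$, the bound (5) equals $-\frac d2\log(1-\delta^2+\delta^2/\sigma_X^2)$. For isotropic Gaussian data with fixed $\sigma_X>1$, a gap of order $d\delta^2$ is therefore unavoidable at that choice of $t_0$.

### 4.2 Approximate minimizers and restricted encoder classes

**Overview.** Theorem 4.1 uses exact minimization, an unbounded time window and an unrestricted encoder. This section relaxes all three. Proofs are in Appendices C and D.

A noiseless code can store style in arbitrarily fine digits, so we now evaluate the noisy code. Let $\tilde L^\gamma$ be (4) with $\tilde Z$ in place of $\hat Z$ in $L_c$. Define
$$\bar w:=\frac1{T-t_1}\int_{t_1}^Tw(t)\,\mathrm dt,\qquad L_c^\star:=\bar w\operatorname{mmse}(X\mid Y),\qquad\zeta_T:=\tfrac12\beta(T-t_0)\,\mathbb E\|Y\|^2,$$
$$\Lambda:=\delta^{-2}+\beta(t_0),\qquad K:=(T-t_1)\left[\frac{\Lambda}{\beta(t_1)-\beta(T)}+\Big(\frac{2\Lambda\sinh t_0\sinh t_1}{\sinh(t_1-t_0)}\Big)^2\right].$$
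The constant $K$ depends only on $\delta,t_0,t_1,T$. The term $\zeta_T$ decays like $e^{-2T}$.

**Theorem 4.2.** *Suppose Assumption 3.3 holds.*

*(i) For any window $J$ and any parameters, let $\Delta:=\tilde L^\gamma(\theta,\psi,\phi)-L_c^\star$. Then $\Delta\ge0$, and $(\tilde Z,\hat G)$ are $\big(\Delta/\gamma,\ (\nu_\star+K\Delta+\zeta_T)_+\big)$-disentangled.*

*(ii) Suppose also that $\bar X$ has a positive density with $\lambda$-Lipschitz score, $\mathbb E\|\bar X\|^2=\bar\sigma^2d$, $\mathbb E\|z(Y)\|^2<\infty$, $\delta\le\frac12$ and $t_0\le t_\delta$. Take any encoder class containing $z$, any prior family containing the law of $Z+\kappa W$, and unrestricted heads. Let $\kappa$ be sufficiently small, and then let $J$ be $(t_0,\infty)$ or a sufficiently large compact subinterval. Put*
$$\epsilon_\delta:=32\,\lambda(\lambda+\bar\sigma^2)\,d\,\delta^4.$$
*For every $\eta\ge0$, any parameters within $\gamma\eta$ of $\inf\tilde L^\gamma$ give encodings $(\tilde Z,\hat G)$ that are*
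$$\big(\epsilon_\delta+\eta,\ (\nu_\star+K\gamma(\epsilon_\delta+\eta)+\zeta_T)_+\big)\text{-disentangled}.$$

*(iii) For every even $d$, there are a model with $\lambda\le3$ and $\bar\sigma^2=3/2$, and a class containing $z$, in which every encoder has $I(\tilde Z;\hat G)\ge d\delta^4/12$ for all $\kappa\le1$.*

> **Intuition.** Part (i) turns a small loss into a guarantee for any architecture. For part (ii), the true encoder has no leakage on clean data. Its leakage on $Y$ is therefore at most the divergence between the noisy and clean distributions. These are separated by diffusion time $O(\delta^2)$, and the divergence is quadratic in time.

If $t_0=\frac12\log(1+\delta^2)$, then $\nu_\star<0$ by (5). Taking $\eta=\epsilon_\delta$, $T$ large and then $\gamma$ small gives $(2\epsilon_\delta,0)$-disentanglement in part (ii). The Lipschitz condition is placed on $\bar X$. In [1] it is stated for $X$, but the proof of Lemma B.1 there applies it to $\bar X$.

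If arbitrary randomized encoders are allowed, the second head can be dropped. It is enough to measure the bottleneck against the encoder's input $Y$ instead of $X$.

**Proposition 4.3.** *Suppose Assumption 3.3 holds. Let $\hat Z\in\mathbb R^{d_Z}$ range over all Borel functions of $Y$ and independent noise, and let the head be unrestricted. Put $\chi:=d+\frac d2\log(1+\bar w\sigma_X^2/\gamma)$. Any pair within $\gamma\eta$ of the infimum of $L_c+\gamma I(\hat Z;Y)$ gives $\big(\eta,(\nu_\star+K\gamma(\eta+\chi)+\zeta_T)_+\big)$-disentangled encodings.*

### 4.3 Disentanglement from finitely many samples

**Overview.** We now train on a distribution $\mu$, such as the empirical one, and evaluate on the true distribution. Proofs are in Appendix E.

Call $\mu$ *admissible* if it has a finite second moment and is not concentrated on an affine hyperplane. Let $L^\gamma_\mu$ be (4) computed with $X\sim\mu$, and let $\mu_{t_0}$ be the resulting law of $Y$. Expectations over time and injected noise remain exact.

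**Theorem 4.4.** *Consider the setting of Theorem 4.1.*

*(i) For every admissible $\mu$, the loss $L^\gamma_\mu$ has a minimizer. Every minimizer is lossless, and its encodings are $\big(D_{\rm KL}(p_Y\|\mu_{t_0}),(\nu_\star)_+\big)$-disentangled under the true distribution.*

*(ii) Suppose $\mathbb Ee^{\|X\|^2/B^2}\le2$, and let $\mu$ be the empirical distribution of $n\ge d+1$ independent samples. With probability at least $1-3/n$, the encodings of every minimizer are*
$$\Big(C\,\frac{(\log n)^{d/2+2}}{n},\ (\nu_\star)_+\Big)\text{-disentangled},$$
*where $C$ depends only on $d$, $t_0$ and $B$.*

*(iii) Let $d=d_Z+d_G$ and $b:=\sqrt{1-\delta^2}\,e^{-t_0}$. For every $n$, there are two linear Gaussian models, with the same $g$ and with covariances bounded by an absolute constant, such that the following holds. Any learner that maps $n$ samples to a lossless encoder has leakage at least $b^4/(5000\,n)$ with probability at least $1/4$ in one of the two models.*

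> **Intuition.** Losslessness depends only on null sets, which are the same for all Gaussian-smoothed distributions. It therefore generalizes without error. Independence holds exactly on the smoothed training distribution, so leakage comes only from the error of that density estimate. Neither argument involves the complexity of $f$ or of the encoder.

The finite-sample result of [1, Theorem 4.5] states leakage $\tilde O(n^{-1/4})$ for noiseless linear mixing. The two results are not nested. That one concerns gradient flow and is polynomial in $d$. Ours covers nonlinear mixing at a nearly optimal rate in $n$, but it concerns global minimizers and is not polynomial in $d$.

## 5 Related works

**Disentangled and invariant representations.** The model, Definition 3.1 and the loss $L_c$ are from Wang et al. [1]. AutoVC [4] gave an earlier bottleneck argument for autoencoders. Moyer et al. [7] showed that a rate plus a conditional reconstruction error bounds leakage up to a constant. Our regularizer is their bound with a diffusion decoder, and we do not claim that idea.

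The existence of an independent, lossless complement is also classical. It underlies the non-identifiability of nonlinear ICA [2] and the functional representation lemma [11]. Its finite-alphabet version is studied as perfect concept erasure [12]. Our contribution is to show that a score matching objective selects such complements, and to determine the rates in $\delta$ and $n$. Identifiability results such as [13, 14] seek the stronger goal of recovering $Z$, and use paired views or several domains.

**Diffusion model theory.** Differences of denoising losses are used to estimate MI in [15, 16], building on [8]. Lemma B.2 relies on the same identity. Our short-time divergence bound combines the known propagation of score smoothness (see [17, Lemma 14]) with the change-of-variables argument from the analysis of Stein variational gradient descent [18].

**Smoothed empirical measures.** Nearly parametric rates for Gaussian-smoothed empirical measures are known in several divergences [19, 20, 21]. Lemma E.1 is a high-probability variant with the population law as first argument. Its proof uses a standard comparison of KL and Hellinger divergences, as in [22]. The lower bound uses Le Cam's two-point method.

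## 6 Conclusion

With a suitable regularizer, conditional score matching separates content from a known style exactly, at every noise level. The leakage is $O(d\delta^4)$ when the encoder class is only known to contain the true encoder, and $\tilde O(1/n)$ when only $n$ samples are available. Both rates have matching lower bounds, the second up to logarithms. The results are theoretical and concern global and near-global minimizers. They do not address training dynamics or the multi-view setting, and they do not imply editability, which is a separate requirement [1, Example 1].

## A Proof of Example 1

Here $X\sim\mathcal N(0,I_2)$, which is sub-gaussian with a $1$-Lipschitz score. Also $Y=\sqrt{1-\delta^2}X+\delta N'$ for an independent standard Gaussian $N'$.

For a unit vector $v$, the code $\langle v,Y\rangle$ has variance $1$, and conditional variance $\delta^2$ given $X$. Hence
$$I(\langle v,Y\rangle;X)=\log(1/\delta)=I(Z;X)\le\rho,$$
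and the penalty in (3) vanishes.

For $v=(\cos\vartheta,\sin\vartheta)$, the pair $(\hat Z,\hat G)$ is an invertible linear function of $Y$. A head given this pair can reproduce any head given any other encoding of $Y$. So this encoder also minimizes $L_c$. Finally, $\hat Z$ and $\hat G$ are jointly Gaussian with correlation $\sin\vartheta$, both unconditionally and given $X$. Both $I(\hat Z;\hat G)$ and $I(\hat Z;\hat G\mid X)$ therefore equal $-\log\cos\vartheta$. $\square$

**Other penalties.** Let $f$ range over rotations, so that $g(y)=\langle u,y\rangle$ for a unit vector $u$. Neither the law of $(X,Y)$ nor $I(Z;X)$ depends on $u$. Consider any penalty on the encoders $\langle v,\cdot\rangle$, $\|v\|=1$, that is computed from these objects and $v$. If it is minimized at $v_0$, then $v_0$ minimizes both the penalty and $L_c$ for every $u\ne\pm v_0$. Its leakage $-\frac12\log(1-\langle u,v_0\rangle^2)$ is unbounded as $u\to v_0$.

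## B Proof of Theorem 4.1

### B.1 Main proof

Write $Y=aX+\tau N'$, with $a=e^{-t_0}$ and $\tau=\sigma(t_0)$. Let $m(y):=\mathbb E[X\mid Y=y]$. For use in Appendix E, we prove existence, (i) and (ii) when $X$ has any admissible law, that is, a law with finite second moment that is not concentrated on a hyperplane. The true law is admissible because it has a density.

We need two lemmas, proved in Sections B.2 and B.3.

**Lemma B.1.** *Let $V$ be a Borel function of $Y$ and of noise independent of $(X_t)_{t\ge0}$. Let $L_c$ be the loss of a head conditioned on $V$, with denoiser $D$. Put $e(t):=\operatorname{mmse}(m(Y)\mid V,X_t)$. Then*
$$L_c-L_c^\star=\frac1{T-t_1}\int_{t_1}^Tw(t)\,\mathbb E\|D-m(Y)\|^2\mathrm dt\ \ge\ \frac1{T-t_1}\int_{t_1}^Tw(t)e(t)\,\mathrm dt.\tag{6}$$
*Some head attains $L_c^\star$ if and only if $Y$ is almost surely a Borel function of $V$.*

**Lemma B.2.** *Suppose $R(\phi)<\infty$. Let $\Omega$ be the bracket in (4), and let $\ell_t^*\le\ell_t^G$ be the minimum of $\ell_t(\psi,\phi)$ over all Borel heads. Then*
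$$\Omega=I(\tilde Z;\hat G)+D_{\rm KL}(p_{\tilde Z}\|r_\phi)+\int_J(\ell_t-\ell_t^*)\,\mathrm dt+\int_{(t_0,\infty)\setminus J}(\ell_t^G-\ell_t^*)\,\mathrm dt.\tag{7}$$
*All four terms are nonnegative. The third vanishes for a suitable head, and the fourth tends to $0$ as $J\uparrow(t_0,\infty)$.*

**Existence.** The lemmas give $L^\gamma\ge L_c^\star$. Since $Y$ has a density, Assumption 3.4 shows that $(z(Y),\hat G)$ has a density. Fact 2.2 then gives a deterministic encoder $z^\circ$ with two properties:

- $z^\circ(Y)$ is standard Gaussian and independent of $\hat G$.
- $(z^\circ(Y),\hat G)$ determines $z(Y)$, and hence $Y=f(z(Y),\hat G)$, almost surely.

Use this encoder with the prior $r_\kappa$ and optimal heads. By the first property, every term in (7) vanishes. By the second, $L_c=L_c^\star$. Thus $\min L^\gamma=L_c^\star$.

**Properties of minimizers.** Every minimizer must have $L_c=L_c^\star$ and $\Omega=0$. By Lemma B.1, $Y$ is almost surely a function of $(\hat Z,\hat G)$. The density of $Y$ is positive everywhere, so (ii) follows.

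By (7), $\tilde Z$ is independent of $\hat G$. Thus for all vectors $u,v$,
$$e^{-\kappa^2\|u\|^2/2}\,\mathbb Ee^{i\langle u,\hat Z\rangle+i\langle v,\hat G\rangle}=e^{-\kappa^2\|u\|^2/2}\,\mathbb Ee^{i\langle u,\hat Z\rangle}\,\mathbb Ee^{i\langle v,\hat G\rangle}.$$
Cancelling the Gaussian factor proves (i).

**The information gap.** Now let $X$ follow (2). By (ii), $I(\hat Z,\hat G;X)=I(Y;X)$, so the gap is $\nu_\star$. Define the entropy power $P(U):=e^{2h(U)/d}/(2\pi e)$. Then
$$I(Z,G;X)=\frac d2\log\frac{P(X)}{\delta^2},\qquad I(Y;X)=\frac d2\log\frac{P(Y)}{\tau^2}.$$
The entropy power inequality gives $P(Y)\ge a^2P(X)+\tau^2$, and the Gaussian maximum entropy bound gives $P(X)\le\sigma_X^2$ [23]. Therefore
$$\nu_\star=-\frac d2\log\frac{\delta^2P(Y)}{\tau^2P(X)}\le-\frac d2\log\Big(\frac{\delta^2a^2}{\tau^2}+\frac{\delta^2}{\sigma_X^2}\Big).$$
This is (5), since $a^2/\tau^2=\beta(t_0)$. Both inequalities are equalities for $X\sim\mathcal N(0,\sigma_X^2I)$. If $t_0\le\frac12\log(1+\delta^2)$, then $\delta^2\beta(t_0)\ge1$ and so $\nu_\star<0$. $\square$

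### B.2 Proof of Lemma B.1

For $t>t_0$, the sample $X$ is independent of $(V,X_t)$ given $Y$. Hence
$$\mathbb E\|D-X\|^2=\operatorname{mmse}(X\mid Y)+\mathbb E\|D-m(Y)\|^2.$$
Together with (1), this gives (6). If $Y$ is a function of $V$, the denoiser $D=m(Y)$ attains $L_c^\star$.

For the converse, we first show that $m$ is injective. Let $\mu$ be the law of $X$. The posterior given $Y=y$ is
$$\pi_y(\mathrm dx)=\exp\Big(\langle\xi,x\rangle-\tfrac12\beta(t_0)\|x\|^2-A(\xi)\Big)\mu(\mathrm dx),\qquad\xi=\frac{ay}{\tau^2},\tag{8}$$
where the normalizer $A$ is finite and smooth on $\mathbb R^d$. We have $\nabla A(\xi)=m(y)$ and $\nabla^2A(\xi)=\operatorname{Cov}(\pi_y)$. This covariance is positive definite, because $\pi_y$ is equivalent to the admissible law $\mu$. So $A$ is strictly convex, and $m$ is a continuous injection with a Borel inverse on its range.

Suppose $L_c=L_c^\star$. By (6), there is a $t\in[t_1,T]$ with $D(X_t,V,t)=m(Y)$ almost surely. Given $(Y,V)$, the variable $X_t$ has a positive Gaussian density. By Fubini's theorem, there is a fixed $x$ such that $D(x,V,t)=m(Y)$ almost surely. Thus $Y=m^{-1}(D(x,V,t))$. $\square$

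### B.3 Proof of Lemma B.2

Apply (1) to the OU process started from $Y$ at time $t_0$. This gives
$$\ell_t^G=w(t-t_0)\operatorname{mmse}(Y\mid X_t,\hat G),\qquad\ell_t^*=w(t-t_0)\operatorname{mmse}(Y\mid X_t,\hat G,\tilde Z).$$
The posterior mean is jointly Borel in its inputs and $t$ by Bayes' formula, and it attains $\ell_t^*$ for all $t$. By Fact 2.1, for $t>t_0$,
$$\int_t^\infty(\ell_u^G-\ell_u^*)\,\mathrm du=I(Y;X_t\mid\hat G)-I(Y;X_t\mid\hat G,\tilde Z)=I(\tilde Z;X_t\mid\hat G).$$
The last step is the chain rule, using that $\tilde Z$ and $X_t$ are independent given $Y$.

Since $\hat G$ is a function of $Y$,
$$R(\phi)=I(\tilde Z;Y)+D_{\rm KL}(p_{\tilde Z}\|r_\phi)=I(\tilde Z;\hat G)+I(\tilde Z;Y\mid\hat G)+D_{\rm KL}(p_{\tilde Z}\|r_\phi),\tag{9}$$
and all terms are finite.

By data processing, $I(\tilde Z;X_t,\hat G)\le I(\tilde Z;Y)$. As $t\downarrow t_0$, we have $X_t\to Y$ almost surely. MI is lower semicontinuous under weak convergence, so $I(\tilde Z;X_t,\hat G)\to I(\tilde Z;Y)$. Subtracting $I(\tilde Z;\hat G)$ gives
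$$\int_{t_0}^\infty(\ell_t^G-\ell_t^*)\,\mathrm dt=I(\tilde Z;Y\mid\hat G)<\infty.$$
Substitute this into (9) and write $\ell_t^G-\ell_t=(\ell_t^G-\ell_t^*)-(\ell_t-\ell_t^*)$ to obtain (7). The claim about $J$ follows by monotone convergence. $\square$

## C Proof of Theorem 4.2

### C.1 Main proof

We use two further lemmas, proved in Sections C.2 and C.3.

**Lemma C.1.** *If $X$ follows (2) and $V$ is as in Lemma B.1, then*
$$I(Y;X)-I(V;X)=I(X;Y\mid V)\le K(L_c-L_c^\star)+\zeta_T.$$

**Lemma C.2.** *Let $U$ have a positive density $p_0$ with $\lambda$-Lipschitz score, and let $\mathbb E\|U\|^2=\bar\sigma^2d$. Let $p_t$ be its OU marginals. For all $t\ge0$,*
$$D_{\rm KL}(p_t\|p_0)\le17\,Md\,t^2,\qquad M:=\lambda(\lambda+\bar\sigma^2).$$

**Part (i).** By Lemmas B.1 and B.2, $\Delta=(L_c-L_c^\star)+\gamma\Omega$ is a sum of nonnegative terms. By (7), $I(\tilde Z;\hat G)\le\Delta/\gamma$. Lemma C.1 with $V=(\tilde Z,\hat G)$ gives the bound on $\nu$.

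**Part (ii).** By part (i), it suffices to find parameters with $\Delta\le\gamma\epsilon_\delta$. Take the encoder $z$, the prior $r=p_{Z+\kappa W}$, and optimal heads.

The channel $y\mapsto(z(y)+\kappa W,g(y))$ sends $p_{\bar X}$ to $r\otimes p_G$, and sends $p_Y$ to $p_{\tilde Z\hat G}$. Therefore
$$I(\tilde Z;\hat G)+D_{\rm KL}(p_{\tilde Z}\|r)+D_{\rm KL}(p_{\hat G}\|p_G)=D_{\rm KL}(p_{\tilde Z\hat G}\|r\otimes p_G)\le D_{\rm KL}(p_Y\|p_{\bar X}).$$
The law of $Y$ is the OU marginal of $\bar X$ at time $t_\delta+t_0\le-\log(1-\delta^2)\le\frac43\delta^2$. By Lemma C.2, the first two terms of (7) sum to at most $31Md\delta^4$. The rate is finite, because in addition $I(\tilde Z;Y)\le\mathbb E\|z(Y)\|^2/(2\kappa^2)$.

By (6), $L_c-L_c^\star\le\bar w\operatorname{mmse}(m(Y)\mid\tilde Z,\hat G)$. We claim this tends to $0$ with $\kappa$. Indeed, $m(Y)=(m\circ f)(z(Y),\hat G)$ is square integrable. It can therefore be approximated in $L^2$ by $F(z(Y),\hat G)$ with $F$ Lipschitz. For each such $F$, we have $F(\tilde Z,\hat G)\to F(z(Y),\hat G)$ in $L^2$ as $\kappa\to0$. This proves the claim.

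Take $\kappa$ small enough that $L_c-L_c^\star\le\frac12\gamma Md\delta^4$. Then take $J$ large enough that the last term of (7) is at most $\frac12Md\delta^4$. This gives $\Delta\le32\gamma Md\delta^4=\gamma\epsilon_\delta$.

**Part (iii).** Let $Z,G\sim\mathcal N(0,I_{d/2})$, let $f(Z,G)=(Z+G,G)$, and take the class $\{z\}$. Then $\bar\sigma^2=3/2$ and $\lambda=(3+\sqrt5)/2$. Write $Y=b\bar X+\varsigma(N_1,N_2)$ with independent standard Gaussians $N_1,N_2$, where $\varsigma^2=1-b^2\ge\delta^2$. Then
$$\tilde Z=bZ+\varsigma(N_1-N_2)+\kappa W,\qquad\hat G=bG+\varsigma N_2.$$
These form $d/2$ independent Gaussian pairs. Each has squared correlation $\varsigma^4/(1+\varsigma^2+\kappa^2)\ge\delta^4/3$, and hence MI at least $\delta^4/6$. $\square$

### C.2 Proof of Lemma C.1

The equality is the chain rule, since $X$ and $V$ are independent given $Y$.

**Step 1: the posterior mean controls the posterior.** Given $(\bar X,Y)$, the sample $X$ is Gaussian with covariance $\Lambda^{-1}I$. So each posterior $\pi_y$ in (8) is a mixture of such Gaussians, and $\nabla^2A\succeq\Lambda^{-1}I$. It follows that $\nabla A$ is a bijection of $\mathbb R^d$. Its inverse is the gradient of the convex conjugate $A^*$, and it is $\Lambda$-Lipschitz.

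Take $y,y'$ with natural parameters $\xi,\xi'$ and posterior means $m,m'$. Since $\tau^2/a=2\sinh t_0$,
$$\|y-y'\|\le2\Lambda\sinh(t_0)\,\|m-m'\|.\tag{10}$$
Furthermore,
$$\begin{aligned}D_{\rm KL}(\pi_y\|\pi_{y'})&=A(\xi')-A(\xi)-\langle m,\xi'-\xi\rangle\\&=A^*(m)-A^*(m')-\langle\nabla A^*(m'),m-m'\rangle\le\frac\Lambda2\|m-m'\|^2.\end{aligned}\tag{11}$$

Let $\hat Y_t:=m^{-1}(\mathbb E[m(Y)\mid V,X_t])$. The law $p_{X\mid V,X_t}$ minimizes $\mathbb ED_{\rm KL}(\pi_Y\|\cdot)$ among laws chosen as functions of $(V,X_t)$, and the minimum is $I(X;Y\mid V,X_t)$. Applying (11) and (10) to the pair $(Y,\hat Y_t)$ gives
$$I(X;Y\mid V,X_t)\le\frac\Lambda2e(t),\qquad\operatorname{mmse}(Y\mid V,X_t)\le(2\Lambda\sinh t_0)^2e(t).\tag{12}$$

**Step 2: removing the conditioning on $X_t$.** By the chain rule and data processing,
$$I(X;Y\mid V)\le I(X;Y,X_{t_1}\mid V)\le I(X;Y\mid V,X_{t_1})+I(Y;X_{t_1}\mid V).$$
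Let $E:=\int_{t_1}^Tw(t)e(t)\,\mathrm dt$. By (6), $E\le(T-t_1)(L_c-L_c^\star)$.

The Markov property makes $e(t)$ nondecreasing, so $E\ge\frac12(\beta(t_1)-\beta(T))\,e(t_1)$. By (12),
$$I(X;Y\mid V,X_{t_1})\le\frac{\Lambda E}{\beta(t_1)-\beta(T)}.$$

The ratio $w(t-t_0)/w(t)=\sinh^2t/\sinh^2(t-t_0)$ is decreasing on $(t_0,\infty)$. Use Fact 2.1, split its integral at $T$, and apply (12) on $[t_1,T]$:
$$I(Y;X_{t_1}\mid V)=\int_{t_1}^\infty w(t-t_0)\operatorname{mmse}(Y\mid V,X_t)\,\mathrm dt\le\Big(\frac{2\Lambda\sinh t_0\sinh t_1}{\sinh(t_1-t_0)}\Big)^2E+\zeta_T.$$
Adding the last two bounds proves the lemma. $\square$

### C.3 Proof of Lemma C.2

Write $s_u:=\nabla\log p_u$. For any Lipschitz vector field $q$, integration by parts gives
$$\mathbb E\big[\langle s_0(U),q(U)\rangle+\operatorname{div}q(U)\big]=0.\tag{13}$$
A cutoff argument justifies this, since $s_0$ and $q$ grow at most linearly.

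Taking $q(x)=x$ and $q=s_0$ gives $\mathbb E\langle s_0(U),U\rangle=-d$ and $\mathbb E\|s_0(U)\|^2\le\lambda d$. By Cauchy–Schwarz, $\lambda\bar\sigma^2\ge1$. Put $L:=1+\lambda$, so that $L^2\le2(1+\lambda^2)\le2M$. We will also use the smoothness bound
$$-\log p_0(x')\le-\log p_0(x)-\langle s_0(x),x'-x\rangle+\frac\lambda2\|x'-x\|^2.\tag{14}$$

**Case $Lt\ge1/8$.** Apply (14) to $(U,U_t)$, and use $h(U_t)\ge h(e^{-t}U)=h(U)-td$. This gives
$$\begin{aligned}D_{\rm KL}(p_t\|p_0)&\le(t-1+e^{-t})d+\frac{\lambda d}2\big((1-e^{-t})^2\bar\sigma^2+\sigma(t)^2\big)\\&\le\frac{1+\lambda\bar\sigma^2}{2}\,t^2d+\lambda td.\end{aligned}$$
The first term is at most $Mt^2d$. The second is at most $8L^2t^2d\le16Mt^2d$.

**Case $Lt\le1/8$.** We express $p_t$ as the image of $p_0$ under a map close to the identity.

The Brascamp–Lieb and Cramér–Rao inequalities (see [24]) state the following. If $\nabla\Psi$ is Lipschitz and $0\prec c_1I\preceq\nabla^2\Psi\preceq c_2I$ almost everywhere, then the density proportional to $e^{-\Psi}$ has covariance between $c_2^{-1}I$ and $c_1^{-1}I$.

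For $0<u\le t$, we have $e^{-2u}-\lambda\sigma(u)^2\ge1-2Lu\ge3/4$. So these inequalities apply to the law of $U$ given $U_u$, with $c_1=\beta(u)-\lambda$ and $c_2=\beta(u)+\lambda$. Since
$$\nabla s_u(x)=-\sigma(u)^{-2}I+w(u)\operatorname{Cov}(U\mid U_u=x),$$
we obtain
$$-\frac{\lambda}{e^{-2u}+\lambda\sigma(u)^2}I\preceq\nabla s_u\preceq\frac{\lambda}{e^{-2u}-\lambda\sigma(u)^2}I.$$
Thus $s_u$ is $\frac43\lambda$-Lipschitz, and $v_u(x):=-x-s_u(x)$ is $\frac43L$-Lipschitz. Applying (13) to $p_u$ gives
$$\mathbb E\|v_u(U_u)\|^2=\mathbb E\|U_u\|^2-2d+\mathbb E\|s_u(U_u)\|^2\le\tfrac43(\lambda+\bar\sigma^2)d.\tag{15}$$
In particular, $\|v_u(0)\|$ is bounded for $u\in(0,t]$.

The Fokker–Planck equation is $\partial_up_u+\operatorname{div}(p_uv_u)=0$. For such a uniformly Lipschitz velocity field, $p_u$ is the image of $p_0$ under the flow $\Gamma_u$ of $v$ [25, Proposition 8.1.8].

Let $q(x):=\Gamma_t(x)-x$. By Grönwall's inequality, $q$ has Lipschitz constant at most $e^{4Lt/3}-1\le2Lt\le1/4$. By (15) and Minkowski's inequality,
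$$\mathbb E\|q(U)\|^2\le\tfrac43(\lambda+\bar\sigma^2)t^2d.$$
The power series of the logarithm gives $\log\det(I+Q)\ge\operatorname{tr}Q-d\|Q\|_{\rm op}^2$ whenever $\|Q\|_{\rm op}\le1/2$. Change variables by the bi-Lipschitz map $\Gamma_t$ and use (14):
$$\begin{aligned}D_{\rm KL}(p_t\|p_0)&=\mathbb E\Big[\log\frac{p_0(U)}{p_0(U+q(U))}-\log\det\big(I+\nabla q(U)\big)\Big]\\&\le-\mathbb E\big[\langle s_0(U),q(U)\rangle+\operatorname{div}q(U)\big]+\frac\lambda2\mathbb E\|q(U)\|^2+4L^2t^2d.\end{aligned}$$
The first term vanishes by (13). The rest is at most $(\frac23+8)Mt^2d$. $\square$

## D Proof of Proposition 4.3

**The infimum.** Let $\iota:\mathbb R^d\to\mathbb R^{d_Z}$ be a Borel bijection, and let $W'\sim\mathcal N(0,I_d)$ be independent. Take the code $\iota\big(m(Y)+\sqrt{\gamma/\bar w}\,W'\big)$ and the denoiser that applies $\iota^{-1}$ to it. By (6), $L_c-L_c^\star=\gamma d$. Since $\mathbb E\|m(Y)\|^2\le\sigma_X^2d$, the MI between this code and $Y$ is at most $\frac d2\log(1+\bar w\sigma_X^2/\gamma)$.

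The infimum is therefore at most $L_c^\star+\gamma\chi$. Any pair within $\gamma\eta$ of it has $I(\hat Z;Y)<\infty$ and $L_c-L_c^\star\le\gamma(\eta+\chi)$. Lemma C.1 gives the bound on $\nu$.

**The leakage.** Apply Fact 2.2 to $(\hat Z,\hat G)$ with fresh noise, obtaining a new code $\hat Z'$. A head can recover $\hat Z$ from $(\hat Z',\hat G)$, so it can attain the same value of $L_c$. By independence of $\hat Z'$ and $\hat G$, and then by data processing,
$$I(\hat Z';Y)=I(\hat Z';Y\mid\hat G)\le I(\hat Z;Y\mid\hat G)=I(\hat Z;Y)-I(\hat Z;\hat G).$$
The objective drops by at least $\gamma I(\hat Z;\hat G)$. It cannot drop by more than $\gamma\eta$, so $I(\hat Z;\hat G)\le\eta$. $\square$

## E Proof of Theorem 4.4

### E.1 Main proof

The following lemma is proved in Section E.2.

**Lemma E.1.** *Under the conditions of part (ii), with probability at least $1-3/n$,*
$$D_{\rm KL}(p_Y\|\mu_{t_0})\le C(\log n)^{d/2+2}/n.$$

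**Part (i).** Section B.1 applies to every admissible $\mu$. Hence minimizers exist, and each is lossless, a property that does not depend on $\mu$. Under the true law, the information gap is therefore $\nu_\star$.

Section B.1 also shows that $(z_\phi,g)$ sends $\mu_{t_0}$ to a product measure $Q_1\otimes Q_2$. Under the true law, data processing gives
$$I(\hat Z;\hat G)\le D_{\rm KL}(p_{\hat Z\hat G}\|Q_1\otimes Q_2)\le D_{\rm KL}(p_Y\|\mu_{t_0}).$$

**Part (ii).** Since $X$ has a density and $n\ge d+1$, the empirical distribution is almost surely admissible. Combine part (i) with Lemma E.1.

**Part (iii).** Let $Z,G$ be standard Gaussian and put $c:=1/(2\sqrt n)$. Define two models by
$$f_\pm(Z,G)=(Z\pm c\,G_1e_1,\ G),$$
where $e_1$ is the first basis vector. In both, $g$ selects the last $d_G$ coordinates and $\hat G$ is standard Gaussian.

Let $P_\pm^u$ be the law of $Y$ given $\hat G=u$. These two laws differ only in the first coordinate, which is $\mathcal N(\pm b^2cu_1,v)$ with $v=1+b^2c^2(1-b^2)\in[1,2]$.

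Let $H(P,Q)^2:=\int(\sqrt{\mathrm dP}-\sqrt{\mathrm dQ})^2$ define the Hellinger distance, and recall that $H^2\le D_{\rm KL}$. With $k:=b^2c/\sqrt v\le1$,
$$H_u^2:=H(P_+^u,P_-^u)^2=2\big(1-e^{-k^2u_1^2/2}\big).$$
So $H_u\le k/2$ when $|u_1|\le1/2$, and $H_u\ge\sqrt3k/2$ when $|u_1|\ge1$. Each of these events has probability above $1/4$, and the two bounds differ by more than $k/3$. Any constant $H_0$ is therefore at distance at least $k/6$ from $H_u$ on one of the events. Hence
$$\|H_{\hat G}-H_0\|_{L^2}\ge k/12.\tag{16}$$

Fix a lossless encoder. Let $Q_\pm^u$ and $Q_\pm$ be the conditional and marginal laws of $\hat Z$, and let $I_\pm=\mathbb ED_{\rm KL}(Q_\pm^{\hat G}\|Q_\pm)$ be the two leakages. For almost every $u$, the encoder has a common left inverse under $P_+^u$ and $P_-^u$. Thus $H(Q_+^u,Q_-^u)=H_u$. The triangle inequality gives
$$\big|H_u-H(Q_+,Q_-)\big|\le H(Q_+^u,Q_+)+H(Q_-^u,Q_-).$$
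Taking $L^2$ norms and using (16) yields $\sqrt{I_+}+\sqrt{I_-}\ge k/12$. Since $k^2\ge b^4/(8n)$, every lossless encoder satisfies
$$\max\{I_+,I_-\}\ge\frac{k^2}{576}\ge\frac{b^4}{5000\,n}.$$

The divergence between the two laws of $\bar X$ is $2c^2$. By data processing, the divergence between the two laws of the $n$ samples is at most $2nc^2=1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

Let $\mathcal E_\pm$ be the event that the learner's output has $I_\pm\ge b^4/(5000n)$. These two events cover the sample space, so $\Pr_+(\mathcal E_+)+\Pr_-(\mathcal E_-)\ge1/2$. One of the two probabilities is at least $1/4$. $\square$

### E.2 Proof of Lemma E.1

Let $\varphi$ be the density of $\mathcal N(0,\tau^2I)$. Write $p=p_Y$ and $\hat p(y)=\frac1n\sum_i\varphi(y-aX^{(i)})$, so that $\mathbb E\hat p=p\le\varphi(0)$. Implied constants depend only on $d,t_0,B$.

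**Step 1: reduction to a weighted Hellinger distance.** For $x>0$,
$$x\log x-x+1\le(\sqrt x-1)^2\big(3+(\log x)_+\big).\tag{17}$$
To see this, put $x=v^2$ and use $\log v\le v-1$. For $v\le1$, the left side is at most $(v-1)^2(2v+1)$. For $v\ge1$, write $2v^2\log v=(v-1)^2\log x+2(2v-1)\log v$ and apply the same bound to the last term.

Jensen's inequality gives $\mathbb E\|X\|^2\le B^2$. By Markov's inequality, with probability at least $1-2^{-n}\ge1-1/n$, some sample has squared norm at most $2B^2$. On this event, for all $y$,
$$\hat p(y)\ge\frac{\varphi(0)}n\exp\Big(-\frac{\|y\|^2+2B^2}{\tau^2}\Big).$$
Apply (17) with $x=p/\hat p$, multiply by $\hat p$ and integrate:
$$D_{\rm KL}(p\|\hat p)\le\int(\sqrt p-\sqrt{\hat p})^2\,\omega\,\mathrm dy,\qquad\omega(y):=3+\log n+\frac{\|y\|^2+2B^2}{\tau^2}.\tag{18}$$

**Step 2: the tail.** There is a $B_1=O(1)$ with $\mathbb Ee^{\|Y\|^2/B_1^2}\le2$. By Cauchy–Schwarz, we can choose a radius $r=O(\sqrt{\log n})$ such that $\mathbb E[\omega(Y)\mathbf 1_{\|Y\|>r}]\le n^{-2}$.

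Since $(\sqrt p-\sqrt{\hat p})^2\le p+\hat p$, the part of the integral in (18) over $\|y\|>r$ has mean at most $2n^{-2}$. It is therefore at most $2/n$ with probability at least $1-1/n$.

**Step 3: the ball.** For fixed $y$, the variable $S:=n\hat p(y)/\varphi(0)$ is a sum of independent $[0,1]$-valued variables. Let $\bar S$ be its mean. Chernoff's bound controls the upper tail at $s\ge\bar S$, and the lower tail at $s\le\bar S$, by
$$\exp\big(-[s\log(s/\bar S)-s+\bar S]\big)\le\exp\big(-(\sqrt s-\sqrt{\bar S})^2\big).$$
Thus
$$Q(y):=\frac n{\varphi(0)}\big(\sqrt{\hat p(y)}-\sqrt{p(y)}\big)^2$$
satisfies $\Pr(Q(y)\ge x)\le2e^{-x}$, and hence $\mathbb Ee^{Q(y)/2}\le3$.

By Jensen's inequality, the average $\bar Q$ of $Q$ over the ball $\{\|y\|\le r\}$ also satisfies $\mathbb Ee^{\bar Q/2}\le3$. So $\bar Q\le2\log(3n)$ with probability at least $1-1/n$.

The ball has volume $O((\log n)^{d/2})$, and $\omega=O(\log n)$ on it. Its contribution to (18) is therefore $O((\log n)^{d/2+2}/n)$. A union bound over the three events completes the proof. $\square$
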